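# Minimax Budget Exponents for Lipschitz Sample Average Approximation with a Sublinearly Convergent Black-Box Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the optimal value of a $d$-dimensional stochastic program using a computing budget $c$ and an algorithm whose error after $n$ iterations is of order $n^{-p}$. Royset and Szechtman obtained the rate $c^{-p/(2p+1)}$ by optimally dividing the budget between sample size and iterations. We assume that the random function and its Lipschitz constant are square integrable, and that the algorithm's guarantee holds for weighted sample averages with a constant that is averaged over the scenarios. We then attain the rate $c^{-1/\gamma}$ up to logarithms, for an explicit $\gamma=\gamma(p,d)$ that is smaller than $2+1/p$ for every $p$ and $d$. We also prove that no adaptive procedure built from function evaluations and black-box runs of the algorithm has a better worst-case exponent on this class, which includes nonconvex programs.

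## 1 Introduction

Sample average approximation (SAA) replaces the expectation in a stochastic program by an average over $m$ scenarios and passes the result to a deterministic optimization algorithm. Since $n$ iterations cost about $nm$, statistical and numerical accuracy compete for the same budget $c$. Royset and Szechtman [13] analyzed this competition for an independent sample. With linearly or superlinearly convergent algorithms, their estimator of the optimal value loses only logarithmic factors against the canonical rate $c^{-1/2}$. With an optimization error of order $n^{-p}$ the loss is polynomial: their Theorem 1 gives the rate $c^{-p/(2p+1)}$. This paper asks how much of that loss remains when the budget may be used in any way.

Additional structure can remove the loss. For convex programs, stochastic approximation attains the canonical rate [10]. Warm-started sequences of sample average problems attain canonical work rates for two-stage linear programs [12] and for smooth strongly convex programs [11]. See also [15] for budget allocation in infinite-dimensional SAA. These results rely on convexity or smoothness, which Theorem 1 of [13] does not require.

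A second approach dispenses with the optimization algorithm. The multilevel method of Heinrich and Sindambiwe [7] approximates the entire objective function. For Lipschitz functions of $d$ variables it leads to the rate $c^{-1/\max\{2,d\}}$, up to logarithms. To our knowledge, the better of this rate and that of [13] is the best previously available for general Lipschitz programs.

We determine the minimax exponent under the assumptions of Section 2. These are the moment and cost assumptions of [13], a more specific form of its sublinear convergence assumption, and black-box access to the scenarios and the algorithm. The minimax rate is $c^{-1/\gamma+o(1)}$, where $\gamma=2$ for $d\le2$ and, for $d\ge3$,

$$
\gamma=\begin{cases}
d, & p\le \dfrac{d+2}{d^2},\\[2mm]
\dfrac1p+\dfrac{2d}{d+2}, & \dfrac{d+2}{d^2}\le p\le\dfrac{d+2}{2d},\\[2mm]
2+\dfrac{d-2}{pd}, & p\ge\dfrac{d+2}{2d}.
\end{cases}\tag{1}
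$$

This rate is always polynomially faster than that of [13]. It is polynomially faster than both earlier rates whenever $d\ge3$ and $p>(d+2)/d^2$. The lower bound covers every $p$ and $d$, and allows any number of adaptively chosen runs on overlapping, reweighted samples.

Our procedure repeatedly halves a sample while balancing function values on increasingly fine nets. Halving by discrepancy is an established technique [2, 5, 8]. We use the self-balancing walk of Alweiss, Liu, and Sawhney [1], with the identity coordinates of Harshaw et al. [6] to keep the signs nearly random. What we add is a coupling of the mesh to the sample size that makes the selection affordable.

One of our hard instances is a version of Shamir's hide-and-seek problem [14]. The bounds there concern protocols that process fresh data, so sample reuse needs a new argument. Ours adapts progressive filling from max-min fair allocation [4], and is inspired by Nazarov's volume argument for Gaussian surface area [9].

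Section 2 states the problem. Section 3 proves the upper bound. Sections 4 and 5 prove the lower bound for slowly and rapidly convergent algorithms, respectively. Section 6 gives examples of the exponent.

## 2 Problem Statement and Assumptions

Let $X\subset[0,1]^d$ be nonempty and compact, and consider

$$
f^*=\min_{x\in X}f(x),\qquad f(x)=\mathbb E[F(x,\omega)].
$$

Let $\omega^1,\omega^2,\dots$ be independent scenarios. For a finitely supported probability vector $w$, put $f_w(x)=\sum_jw_jF(x,\omega^j)$. The *size* of $w$ is its number of positive entries. Fix $p>0$ and $\kappa\ge1$.

**Assumption 1.** *We have $\mathbb E[F(x,\omega)^2]\le\kappa$ for all $x\in X$. There is a function $C$ with $\mathbb E[C(\omega)^2]\le\kappa$ such that, almost surely, $|F(x,\omega)-F(x',\omega)|\le C(\omega)\|x-x'\|$ for all $x,x'\in X$.*

This is Assumption 1 of [13], with a name for the bound.

**Assumption 2.** *There is a function $K\ge0$ with $\mathbb E[K(\omega)]\le\kappa$ for which the following holds almost surely. For all $w$, $n\ge1$, and $x\in X$, the deterministic algorithm, applied to $f_w$ for $n$ iterations from $x$, returns $A^n_w(x)\in X$ with*

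$$
f_w(A_w^n(x))-\min_Xf_w\le n^{-p}\sum_jw_jK(\omega^j).
$$

Assumption 2 is more specific than Assumption 3 of [13], which concerns equal weights and only requires the constant to converge as $m\to\infty$. Because we select scenarios, we need to know how the constant depends on them. Both examples given for that assumption in [13] have our form: the subgradient method ($p=1/2$), and Nesterov's method ($p=2$) when the gradient has an integrable Lipschitz constant. Section 3 shows that equal weights suffice when $C$ has light tails.

**Assumption 3.** *An evaluation of $F(x,\omega^j)$ costs one unit. A run, which returns $A^n_w(x)$ for a vector $w$ of size $m$, costs $nm$ units.*

An *instance* consists of $F$, the scenario distribution, and the algorithm. A *procedure* knows $X$, $p$, and $c$, and learns about the instance only through evaluations and runs involving $\omega^1,\dots,\omega^c$. It may be randomized and adaptive, and other computations are free. Whatever responses it receives, it spends at most $c$ units and returns an estimate $\hat f_c$. All maps are assumed measurable.

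For $d\ge3$, formula (1) can be written as

$$
\gamma=\min\Big\{d,\;2+\frac1p-\beta\Big\},\qquad \beta=\min\Big\{\frac2{pd},\frac4{d+2}\Big\}.
$$

Throughout, $L=\log c$ and $c$ is large. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $d$, $p$, $\kappa$, and the exponent $\nu$ of Theorem 2.

## 3 Achievable Rate of Convergence

Suppose that a sample of size $m$ is selected so that its average is accurate on a net of mesh $h$. The remaining error should be of order $h/\sqrt m$, so accuracy $\epsilon$ needs only $m\approx h^2\epsilon^{-2}$ scenarios. Selection takes about $mh^{-d}$ evaluations, which should not exceed the cost $m\epsilon^{-1/p}$ of the run. Matching $h^{-d}$ values also calls for $m\ge h^{-d}$. These two restrictions give the two terms in $\beta$.

The selection uses the following result from [1]; see also [5]. We include its short proof.

**Lemma 1.** *Let $v_1,\dots,v_m$ have Euclidean norm at most one, and let $\lambda\ge1$. Put $s_0=0$, $t_j=-\langle s_{j-1},v_j\rangle/\lambda$, and $s_j=s_{j-1}+\sigma_jv_j$. If $|t_j|\le1$, then $\sigma_j$ is a random sign with conditional mean $t_j$. Otherwise $\sigma_j=t_j$, and we say that the walk fails. Then*

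$$
\mathbb E\,e^{\langle a,s_m\rangle}\le e^{\lambda\|a\|^2/2}\quad\text{for all }a.
$$

*The failure probability is at most $2me^{-\lambda/2}$, and $\mathbb P(\text{no failure},\ \sigma_j=1)\le1/2$ for each $j$.*

**Proof.** Let $a'=a-\langle a,v_j\rangle v_j/\lambda$. By Hoeffding's lemma, the conditional expectation of $e^{\langle a,s_j\rangle}$ given the past is at most $\exp(\langle a',s_{j-1}\rangle+\langle a,v_j\rangle^2/2)$. Since $\lambda\|a'\|^2+\langle a,v_j\rangle^2\le\lambda\|a\|^2$, induction gives the first claim for every $s_j$. Chernoff's bound gives the second. The third holds because negating all $\sigma_j$ preserves their law and the failure event. □

**Theorem 1.** *Suppose that Assumptions 1–3 hold. There is a procedure, not depending on $\kappa$, that returns $\hat f_c$ and $\hat x_c\in X$ such that*

$$
\mathbb P\Big(|\hat f_c-f^*|+f(\hat x_c)-f^*>c^{-1/\gamma}(\log c)^5\Big)\to0
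$$

*as $c\to\infty$, uniformly over instances.*

**Proof.** Let $\epsilon=c^{-1/\gamma}L$. We construct $\hat x_c$ from at most $\lceil\epsilon^{-2}\rceil$ scenarios, at expected cost $\lesssim L\epsilon^{-\gamma}\le c/L$, such that

$$
\mathbb E\big[(f(\hat x_c)-f^*)\mathbf 1_{\mathcal G}\big]\lesssim L^{7/2}\epsilon\tag{2}
$$

for an event $\mathcal G$ whose probability tends to one. We abandon the construction if its cost would exceed $c/2$, which has probability $O(1/L)$. We let $\hat f_c$ be the average of $F(\hat x_c,\cdot)$ over $\lfloor c/2\rfloor$ fresh scenarios. Since $\gamma\ge2$, the theorem then follows from the Markov and Chebyshev inequalities.

Let $h_k=2^{-k/2}$ and $X_0=\{x_0\}\subset X$. For $k\ge1$, let $X_k\subset X$ be an $h_k$-net with $\lesssim h_k^{-d}$ points, and assign to each $x\in X_k$ a nearest point $x^-\in X_{k-1}$. The level-$k$ *increment* $F(x,\omega)-F(x^-,\omega)$ has magnitude $\lesssim h_kC(\omega)$. For $x\in X_k$, the difference $F(x,\omega)-F(x_0,\omega)$ is a sum of $k$ increments, one from each level. Let $\ell\lesssim L$ be the first index with $h_\ell\le\epsilon$.

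We use a standard consequence of symmetrization. If $q$ functions are bounded in absolute value by $\Psi$, then the largest error of their sample means over $m$ scenarios has expectation at most

$$
2\sqrt{2\log(2q)\,\mathbb E[\Psi^2]/m}.\tag{3}
$$

*Case 1: $\gamma=\max\{2,d\}$.* Here we follow [7]. For each $k\le\ell$, estimate the means of all level-$k$ increments from $\lceil h_k^2\epsilon^{-2}\rceil$ scenarios. The cost is $\lesssim\sum_kh_k^{2-d}\epsilon^{-2}\lesssim L\epsilon^{-\gamma}$. By (3), summing the estimates approximates $f-f(x_0)$ on $X_\ell$ with expected maximal error $\lesssim L^{3/2}\epsilon$. A minimizer of this approximation satisfies (2).

*Case 2: $d\ge3$ and $\gamma=2+1/p-\beta$.* Start with $M=\lceil\epsilon^{-2}\rceil$ *active* scenarios of weight $1/M$. Let $T$ be the largest integer with $2^T\le\epsilon^{-\beta}$. In round $k=1,\dots,T$, the active scenarios have weight $\bar w_k=2^{k-1}/M$, and we proceed as follows.

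1. For each active $\omega^j$, compute the vector $u_j$ of all its increments at levels $1,\dots,k$.
2. If $\bar w_k\|u_j\|>L\epsilon$, *retire* $\omega^j$. It keeps its current weight permanently.
3. Apply Lemma 1, with $\lambda=4L$, to the remaining vectors $v_j=2^{-1/2}\big(\bar w_ku_j/(L\epsilon),\,\mathbf e_j\big)$, where $\mathbf e_j$ is the $j$th coordinate vector.
4. Double the weights of the scenarios with $\sigma_j=1$ and delete those with $\sigma_j=-1$. If the walk fails, delete all active scenarios.

Let $w_j$ be the final weights. Obtain $\hat x_c$ from a run with $n=\lceil\epsilon^{-1/p}\rceil$ on the normalized weights, or take $\hat x_c=x_0$ if all weights vanish.

Let $\mathcal G$ be the event that no walk fails. Its complement has probability at most $2TM/c^2\to0$. Given the sample, Lemma 1 shows that each scenario enters round $k$ active with probability at most $2^{1-k}$, and has expected final weight at most $1/M$. In particular,

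$$
\mathbb E\sum_jw_j\big(C(\omega^j)+K(\omega^j)\big)\lesssim1.\tag{4}
$$

We first bound the cost. The expected number of evaluations is

$$
\lesssim\sum_{k\le T}M2^{-k}2^{kd/2}\lesssim\epsilon^{-2+\beta-\beta d/2}\le\epsilon^{-\gamma},
$$

because $\beta d/2\le1/p$. Next, $\|u_j\|^2\lesssim C(\omega^j)^2\sum_{l\le k}h_l^{2-d}\lesssim C(\omega^j)^2h_k^{2-d}$. Since $\beta\le4/(d+2)$,

$$
\bar w_k\|u_j\|\lesssim C(\omega^j)\,\epsilon^22^{k(d+2)/4}\le C(\omega^j)\,\epsilon\,2^{k-T}.\tag{5}
$$

By Markov's inequality, the expected number of scenarios retired in round $k$ is $\lesssim M2^{-T}/L$. As $T\lesssim L$, the expected final size is $\lesssim M2^{-T}\lesssim\epsilon^{\beta-2}$. The run therefore has expected cost $\lesssim\epsilon^{-\gamma}$.

We now bound the error. Consider the weighted sum of the differences $F(x,\omega^j)-F(x_0,\omega^j)$ for $x\in X_\ell$. By (3), it initially differs from $f(x)-f(x_0)$ by an expected maximum $\lesssim L^{1/2}\epsilon$. In round $k$, pass to a nearest point of $X_k$ and write

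$$
F(x,\omega^j)-F(x_0,\omega^j)=\langle\chi_x,u_j\rangle+r_j(x).
$$

Here $\chi_x$ is a 0–1 vector with $k$ ones, and $|r_j(x)|\lesssim h_kC(\omega^j)$. If the walk succeeds and ends at $s$, the round changes the weighted sum by $\langle a_x,s\rangle$, where

$$
a_x=\sqrt2\,\big(L\epsilon\chi_x,\ (\bar w_kr_j(x))_j\big)
$$

and $j$ ranges over the scenarios in step 3. These vectors are fixed before the walk, and

$$
\mathbb E\max_x\|a_x\|^2\lesssim L^3\epsilon^2+\bar w_k^2h_k^2M2^{1-k}\lesssim L^3\epsilon^2.
$$

The sub-Gaussian bound of Lemma 1 gives

$$
\mathbb E\max_{x\in X_\ell}|\langle a_x,s\rangle|\lesssim\sqrt{\lambda\log(2|X_\ell|)}\;L^{3/2}\epsilon\lesssim L^{5/2}\epsilon.
$$

Sum over the rounds, and use (4) to pass from $X_\ell$ to $X$. On $\mathcal G$, the final weighted sum approximates $f-f(x_0)$ on $X$ with expected maximal error $\lesssim L^{7/2}\epsilon$. By Assumption 2, $\hat x_c$ minimizes that sum to within $\epsilon\sum_jw_jK(\omega^j)$. Together with (4), this proves (2). □

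The arithmetic in each walk is proportional to the number of evaluations that precede it, so the selection does not exploit free computation.

By (5), retirement requires $C(\omega^j)\gtrsim L$. If $\mathbb E e^{tC(\omega)}<\infty$ for all $t$, then no scenario is retired, with probability tending to one. The algorithm then receives an ordinary, equally weighted subsample, and Assumption 2 is needed only for such samples.

## 4 Lower Bound: Slowly Convergent Optimization Algorithm

The exponent in Theorem 1 cannot be improved.

**Theorem 2.** *Let $X=[0,1]^d$, $p>0$, and $\nu>1/\gamma$. Then*

$$
\liminf_{c\to\infty}\ \inf_{\text{procedures}}\ \sup_{\text{instances}}\ \mathbb P\big(|\hat f_c-f^*|\ge c^{-\nu}\big)\ge\frac12,
$$

*where the procedures obey Assumption 3 and the instances satisfy Assumptions 1 and 2 with $\kappa=1$.*

The proof occupies this section and the next. Put $\epsilon=2c^{-\nu}$ and $\delta=\gamma-1/\nu>0$, so that $c\asymp\epsilon^{\delta-\gamma}$. Decreasing $\nu$ strengthens the claim, so we may take $\delta$ small.

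We construct random null instances with $f^*=0$ and random alternatives with $f^*=-\epsilon$. It suffices to show that the probability of

$$
\mathcal A=\{\hat f_c>-\epsilon/2\}
$$

under the null exceeds its probability under the alternative by at most $o(1)$, uniformly over procedures. By conditioning on its internal randomness, we may assume that the procedure is deterministic.

For $d\le2$, take $F(x,\omega)=\omega/2$, with $\omega$ normal of variance one and mean $0$ or $-2\epsilon$. Let the algorithm always return the origin. The Kullback–Leibler divergence between the two samples is $2c\epsilon^2\to0$, which proves the claim.

For $d\ge3$, divide $X$ into $N=h^{-d}$ cubic cells of side $h$, where $1/h$ is an integer chosen below. Let $\phi_i(x)$ be the distance from $x$ to the complement of cell $i$ in $\mathbb R^d$, truncated at $h/4$. Thus $\phi_i=h/4$ on a central *plateau* of side $h/2$. Under the null, $\omega$ is standard normal in $\mathbb R^N$ and

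$$
F(x,\omega)=L^{-1}\sum_{i=1}^N\omega_i\phi_i(x).\tag{6}
$$

Then $f\equiv0$, and the Lipschitz constant $\max_i|\omega_i|/L$ has second moment $O(1/L)$. Assumption 1 therefore holds for large $c$, as it will for the perturbations below. We take $K\equiv1$.

Let $z\in\mathbb R^{N\times c}$ have the scenarios as columns. An evaluation of (6) depends on only one entry of $z$. Put

$$
z_i(w)=\sum_jw_jz_{ij},\qquad z_0(w)=0,\qquad \bar h=\frac h{4L},\qquad\mu=\frac{\epsilon}{\bar h}.
$$

Then $\min_Xf_w=\bar h\min_{0\le i\le N}z_i(w)$. By *answer $i$* we mean the center of cell $i$, or the origin if $i=0$. The *exact answer* is the smallest index minimizing $z_i(w)$.

When the algorithm is slow, the alternative hides a narrow dip in one cell. Only an accurate run can reveal it, and the next proof shows that a small sample can make only a few cells competitive at once.

**Proposition 1.** *Theorem 2 holds if $d\ge3$ and $p\le(d+2)/(2d)$.*

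**Proof.** Take $1/h=\lceil\epsilon^{-2/(d+2)}\rceil$, so that $\mu\asymp LN^{-1/2}$. Under the null, the algorithm gives exact answers.

Place $\asymp(h/\epsilon)^d$ disjoint balls of radius $2\epsilon$ in each plateau, equally many in each. For the alternative, choose one ball uniformly, with center $x^\circ$ in cell $i^\circ$, and subtract $(\epsilon-\|x-x^\circ\|/2)_+$ from (6). Then $f^*=-\epsilon$. The algorithm returns the null answer when that answer is $n^{-p}$-optimal, and otherwise returns $x^\circ$, which is then optimal.

Use the same $z$ in both experiments. They agree unless the null execution evaluates a point in the chosen ball, or makes a run with

$$
n>\epsilon^{-1/p}\quad\text{and}\quad z_{i^\circ}(w)\le\min_{1\le i\le N}z_i(w)+\mu.\tag{7}
$$

The first event has probability $\lesssim c\epsilon^d\lesssim\epsilon^\delta$. Runs with $n>\epsilon^{-1/p}$ have total size at most $\bar m=c\epsilon^{1/p}\lesssim N\epsilon^\delta$.

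We claim that, with probability tending to one, every $w$ of size $m\le\bar m$ has at most $k=\lceil mL^2\rceil$ cells satisfying the second inequality in (7). The ball is independent of the null execution. Given the claim, (7) therefore occurs with probability at most $2L^2\bar m/N+o(1)\to0$, which proves the proposition.

To prove the claim, let $\eta=\epsilon^{\delta/3}$. Then $\mu/\|w\|_2\le\mu\sqrt{\bar m}\le\eta$. With probability tending to one, all $|z_{ij}|\le L$. On that event, approximate $w/\|w\|_2$ within $\eta/(L\sqrt c)$ by a member $u$ of a net of unit vectors supported on $m$ coordinates. The net needs $e^{O(mL)}$ members. If the claim fails for $w$, the order statistics of $V=zu$ satisfy $V_{(k+1)}-V_{(1)}\le3\eta$.

For fixed $u$, the entries of $V$ are independent standard normal variables. With $\Phi$ their distribution function,

$$
\mathbb P(V_{(k+1)}\le-L)\le(N\Phi(-L))^{k+1}\le2^{-k}.
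$$

Given $V_{(k+1)}=t>-L$, the $k$ smaller entries are independent normals conditioned to lie below $t$. Since $\Phi'(x)/\Phi(x)\le1+(-x)_+$, each exceeds $t-3\eta$ with probability at most $3\eta(L+2)\le1/2$. A union bound now gives a failure probability of at most $\sum_{m\ge1}e^{O(mL)}2^{1-mL^2}\to0$. □

## 5 Lower Bound: Rapidly Convergent Optimization Algorithm

Assume now that $d\ge3$ and $p>(d+2)/(2d)$. Take $1/h=\lceil\epsilon^{-1/(pd)}\rceil$. Then

$$
N\asymp\epsilon^{-1/p},\qquad c\mu^2/N\asymp L^2\epsilon^\delta.\tag{8}
$$

Under the alternative, one uniformly chosen row of $z$ has mean $-\mu$, so that $f^*=-\epsilon$. Detecting this by evaluations alone takes about $N\mu^{-2}$ units, which exceeds the budget. We must show that runs do not help substantially.

### 5.1 The Algorithm and Its Constraints

Put $m_*=\epsilon^{\delta/2}\mu^{-2}$. For small $\delta$, both $m_*$ and $c/m_*\asymp L^2N\epsilon^{\delta/2}$ grow polynomially in $c$. Fix an integer $R$, independent of $c$, such that $\theta=m_*^{1/R}\le\epsilon^{-\delta/2}$. A run of size $m>m_*$ is *large*. Any other run has *class* $a$, the smallest $a\in\{1,\dots,R\}$ with $m\le\theta^a$.

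Let $\xi_0,\dots,\xi_N$ be independent exponential variables with mean $L\mu$, drawn once as part of the instance. For a large run with $n\le c/m_*$, the algorithm answers with the smallest index minimizing $z_i(w)+\xi_i$. In all other cases it gives the exact answer.

If $n\le c/m_*$, then $n^{-p}\ge L^3\epsilon$. Assumption 2 therefore holds whenever $\max_i\xi_i\le L^3\mu$. This event has probability $1-o(1)$, so we need not condition on it.

A *script* is a list $y=(y_1,y_2,\dots)$ of indices in $\{0,\dots,N\}$. We can execute the procedure on $z$ and give it $y_t$ as the answer to run $t$, whether or not that is the algorithm's true answer. The script is *complete* if the procedure stops after using exactly this list.

For a complete script, let $w_t$ be the weights of run $t$. Let $J_0$ consist of the evaluated entries, together with all entries $(y_t,j)$ such that $w_{tj}>0$, $y_t\ne0$, and run $t$ is not large. Then $|J_0|\le c$, and changing $z$ outside $J_0$ does not change the scripted execution.

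Each run $t$ of class $a$ and each $i\ne y_t$ define a class-$a$ *constraint* $e=(t,i)$:

$$
z_i(w_t)\ge z_{y_t}(w_t),\quad\text{strictly if }i<y_t.
$$

The answer $y_t$ is true exactly when all its constraints hold. We write the constraint as $\langle b_e,z\rangle\ge\alpha_e$. The vector $b_e$ is nonnegative and supported on at most $\theta^a$ entries of row $i$, with $b_e=0$ if $i=0$. Both $b_e$ and $\alpha_e$ depend only on $y$ and $z_{J_0}$. There are at most $\Gamma=(N+1)c$ labels $e$.

### 5.2 Progressive Filling

We enlarge $J_0$ so that, given the entries in the enlarged set, the answers depend smoothly on the other entries. This construction belongs to the analysis and is not seen by the procedure. Define

$$
\Delta_a=L^{-4}\theta^{-a/2},\qquad G_a(\rho)=\big(1+e^{L^2-\rho/\Delta_a}\big)^{-1}.
$$

For every label and class $a$, draw an independent *horizon* with distribution function $G_a$. Write $D_e$ for the horizon corresponding to the label and class of a constraint $e$.

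Stages $a=1,\dots,R$ are performed in order. Stage $a$ moves a point $Y(\tau)$ as time $\tau$ increases from $-\infty$:

- Coordinates in $J_{a-1}$ keep their values in $z$.
- Every other coordinate equals its value in $z$ minus $\tau$, until it is stopped.
- If a class-$a$ constraint $e$ with a moving coordinate becomes tight at a time $\tau\le D_e$, it is *flagged*, and all coordinates in its support stop.

Simultaneous candidates are examined one at a time in a fixed order. A candidate left with no moving coordinate is not flagged.

Let $e_1,\dots,e_k$, with $k=k_a$, be the flagged constraints, and let $r_1\le\dots\le r_k$ be their times. Let $B_l$ be the nonempty set of coordinates stopped by $e_l$, and put $J_a=J_{a-1}\cup B_1\cup\dots\cup B_k$. Then

$$
Y(\tau)=z-\sum_l\min\{r_l,\tau\}\mathbf 1_{B_l}-\tau\mathbf 1_{J_a^c}.\tag{9}
$$

Given $z_{J_{a-1}}$ and the flagged list, the times solve the triangular system

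$$
\Big\langle b_{e_l},\,z-\sum_{l'\le l}r_{l'}\mathbf 1_{B_{l'}}\Big\rangle=\alpha_{e_l},\qquad l=1,\dots,k.\tag{10}
$$

They are thus affine functions of the entries in $J_a\setminus J_{a-1}$. Adding $x\mathbf 1_{B_l}$ to $z$ adds $x$ to $r_l$ and leaves the other solutions of (10) unchanged.

A class-$a$ constraint is *closed* if its support lies in $J_a$, and *open* otherwise. An open constraint is tight along (9) at a unique time $\rho_e$.

A stage-$a$ *record* $\pi$ consists of $y$, the sets $J_0,\dots,J_a$, and the flagged lists through stage $a$. Set $g_\pi(z)=0$ if $y$ is not complete for $z$. Otherwise, let $g_\pi(z)$ be the probability, over the horizons, that the construction produces $\pi$ and that all closed constraints of classes at most $a$ hold at $z$. In the actual experiment the script consists of true answers, so the conditional probability of $\pi$ given $(z,\xi)$ is at most $g_\pi(z)$.

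We write $\mathbb E_0$ for expectation in the actual null experiment. Define $\zeta=(1+Ne^{-L^2})^c-1$, which tends to zero, and

$$
Q_{a,i}=\sum_{a'\le a}\Delta_{a'}^{-2}\sum_{\substack{e\text{ open, of class }a',\\ \text{in row }i}}\big(1-G_{a'}(\rho_e)\big),\qquad Q_a=\sum_iQ_{a,i}.
$$

**Lemma 2.** *Let $0\le a\le R$.*

*(i) For every $z$, the stage-$a$ records satisfy $\sum_\pi g_\pi(z)\le(1+\zeta)(N+1)^{c/\theta^a}$. For $a=R$ and any $\xi$, the sum over records whose large runs all have true answers is at most $1+\zeta$.*

*(ii) If $g_\pi(z)>0$, there is a vector $S'$ such that, for all $v$ vanishing on $J_a$ with $\|v\|_\infty\le\Delta_a$,*

$$
\log\frac{g_\pi(z+v)}{g_\pi(z)}\ge\langle S',v\rangle-\sum_iQ_{a,i}\max_j|v_{ij}|^2.
$$

*(iii) If $a\ge1$, then $\mathbb E_0Q_a\le\mathbb E_0Q_{a-1}+\Delta_a^{-2}\mathbb E_0k_a$.*

**Proof.** (i) Fix $y$ and a stage whose closed constraints all hold at $z$. Flagged constraints are closed, so (10) gives $r_1\ge0$ if there are any flags. Hence $Y(0)=z$. Every violated constraint of this class is then open and has $\rho_e\le0$. Since it was not flagged, $D_e<0$, an event of probability at most $e^{-L^2}$.

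The sum of $g_\pi(z)$ over records with script $y$ is therefore at most $e^{-L^2q}$, where $q$ counts the false answers of classes at most $a$. Now sum over the tree of scripts. At a run of class at most $a$, the branches have total weight at most $1+Ne^{-L^2}$. At any other run they have total weight $N+1$, or one if only the true answer is allowed. Each path has at most $c$ runs, and at most $c/\theta^a$ of the second kind. Both bounds follow.

(ii) Stage $a'$ produces a given list exactly when the closed constraints alone produce it and $D_e<\rho_e$ for every open constraint. The first condition involves only $z_{J_{a'}}$ and the horizons of closed constraints. Hence $g_\pi(z)$ is a function of $z_{J_a}$ times the product of $G_{a'}(\rho_e)$ over the open constraints of classes $a'\le a$.

For such a constraint, $\rho_e$ solves

$$
\sum_l\min\{r_l,\rho\}\langle b_e,\mathbf 1_{B_l}\rangle+\rho\langle b_e,\mathbf 1_{J_{a'}^c}\rangle=\langle b_e,z\rangle-\alpha_e.
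$$

The left side is unaffected by $v$. It is concave in $\rho$, with slopes at least $\langle b_e,\mathbf 1_{J_{a'}^c}\rangle>0$, so its inverse is convex. It follows that $\rho_e(z+v)\ge\rho_e(z)+x_e(v)$ for a linear function $x_e$ with $|x_e(v)|\le\max_j|v_{ij}|$, where $i$ is the row of $e$.

Finally, $G=G_{a'}$ is increasing. For $|x|\le\Delta=\Delta_{a'}$,

$$
\log\frac{G(\rho+x)}{G(\rho)}=-\log\Big(1+(1-G(\rho))(e^{-x/\Delta}-1)\Big)\ge(1-G(\rho))\Big(\frac x\Delta-\frac{x^2}{\Delta^2}\Big).
$$

Summing over the open constraints proves (ii).

(iii) Let $\rho_e^\circ$ be the time at which a class-$a$ constraint $e$ would be examined, with a moving coordinate, if it were never allowed to be flagged. Put $\rho_e^\circ=\infty$ if there is no such time. This time is independent of $D_e$, and $e$ is flagged exactly when $\rho_e^\circ\le D_e$. Thus $\mathbb E_0k_a=\mathbb E_0\sum_e(1-G_a(\rho_e^\circ))$. For open constraints, $\rho_e^\circ=\rho_e$. □

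The next lemma is the main step. It shows that few constraints are flagged, because a point with $k$ flags can be moved by an injection that expands volume by $2^k$.

**Lemma 3.** *We have $\mathbb E_0(Q_R+|J_R|)\lesssim L^{6R+3}\theta c$.*

**Proof.** Fix $a\ge1$, and put $D=2L^2\Delta_a$ and $\lambda=L^2$. If any of the $\Gamma$ class-$a$ horizons is at least $D$, replace the stage-$a$ flagged list by the empty list in the argument below. This changes $\mathbb E_0k_a$ by at most $\Gamma^2e^{-L^2}\le1$.

Let $\pi$ be the stage-$(a-1)$ record, let $\varphi$ be the standard normal density of $z$, and put $q_\pi=\varphi g_\pi$. The joint density of $(z,\pi)$ is at most $q_\pi(z)$. By Lemma 2(i),

$$
\sum_\pi\int q_\pi\le e^{\mathcal B}\quad\text{with}\quad\mathcal B\lesssim Lc/\theta^{a-1}.
$$

*An expanding injection.* Fix $\pi$, $z_{J_{a-1}}$, and class-$a$ horizons smaller than $D$. Define

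$$
v(z)=\sum_l(D-r_l)\mathbf 1_{B_l}.
$$

We claim that $z\mapsto z-v(z)$ is injective. Let $z'=z-v(z)+D\mathbf 1_{J_{a-1}^c}$, and let $Y'$ be the path (9) with $z'$ in place of $z$ and $2r_l$ in place of $r_l$. Then

$$
Y'(2\tau)=Y(\tau)+\sum_l(r_l-\tau)_+\mathbf 1_{B_l}+(D-\tau)\mathbf 1_{J_a^c}.
$$

Consider a class-$a$ constraint $e$ whose support is not contained in $J_{a-1}$, and a time $\tau\le D_e$. The stopping rule ensures that $\langle b_e,Y(\tau)\rangle\ge\alpha_e$. The added terms are nonnegative. If $e$ is tight at $Y(\tau)$, all its coordinates have stopped by time $\tau$, so the added terms vanish on its support. Hence $e$ is tight at $Y'(2\tau)$ exactly when it is tight at $Y(\tau)$.

It follows that stage $a$, applied to $z'$ with doubled horizons, follows $Y'$ and flags the same constraints at times $2r_l$. Thus $z'$ determines $v(z)$ and therefore $z$, as claimed.

On the set where the flagged list is fixed, the map is affine with linear part $I+\sum_l\mathbf 1_{B_l}\nabla r_l^\top$. By (10), $\langle\nabla r_l,\mathbf 1_{B_{l'}}\rangle$ is one if $l=l'$ and zero otherwise. The determinant is therefore $2^k$, and a change of variables gives

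$$
\mathbb E_0\Big[2^k\,\frac{q_\pi(z-v)}{q_\pi(z)}\Big]\le e^{\mathcal B}.\tag{11}
$$

*The linear term.* Let $S=S'-z$, with $S'$ from Lemma 2(ii) at stage $a-1$. For $u$ vanishing on $J_{a-1}$ with $\|u\|_\infty\le\Delta_{a-1}$,

$$
\log\frac{q_\pi(z+u)}{q_\pi(z)}\ge\langle S,u\rangle-\tfrac12\|u\|_2^2-Q_{a-1}\|u\|_\infty^2.\tag{12}
$$

In the actual experiment all constraints hold, so $0\le r_l<D$. Hence $v=\int_0^D\mathbf 1_{U(\tau)}\,d\tau$, where $U(\tau)=\bigcup_{r_l\le\tau}B_l$. Choose $U$ among the sets $U(\tau)$ to maximize $\langle S,\mathbf 1_U\rangle$. Then $\langle S,v\rangle\le D\langle S,\mathbf 1_U\rangle$.

The set $U$ is a union of the supports of at most $k$ constraints, with $J_{a-1}$ removed. For a fixed set $\mathcal E$ of labels, such a union depends only on $\pi$ and $z_{J_0}$, so translation along it preserves Lebesgue measure. Summing over $\mathcal E$ gives

$$
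\mathbb E_0\Big[\Gamma^{-k}\,\frac{q_\pi(z+\lambda D\mathbf 1_U)}{q_\pi(z)}\Big]\le e^{\mathcal B}\sum_{\mathcal E}\Gamma^{-|\mathcal E|}\le e^{\mathcal B+1}.\tag{13}
$$

*Combining the bounds.* Apply Jensen's inequality to (11) and (13), divide the second resulting inequality by $\lambda$, and add. Since $\lambda D\le\Delta_{a-1}$, (12) applies to both displacements, each of which has at most $k\theta^a$ nonzero entries. Their linear terms have a nonnegative sum. We obtain

$$
\Big(\log2-\frac{\log\Gamma}\lambda-\frac{(1+\lambda)D^2\theta^a}2\Big)\mathbb E_0k\le2\mathcal B+1+(1+\lambda)D^2\,\mathbb E_0Q_{a-1}.
$$

The coefficient on the left tends to $\log2$. Multiplying by $\Delta_a^{-2}=L^8\theta^a$ yields

$$
\Delta_a^{-2}\mathbb E_0k_a\lesssim L^9\theta c+L^6\,\mathbb E_0Q_{a-1}.
$$

Now $Q_0=0$, $|J_0|\le c$, and $|J_a|-|J_{a-1}|\le\theta^ak_a\le\Delta_a^{-2}k_a$. Lemma 2(iii) and induction over the $R$ stages complete the proof. □

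### 5.3 Completion of the Proof

**Proof of Theorem 2.** Fix a row $i$. For $s=\pm\mu$, let $\mathbb P_s$ and $\varphi_s$ denote the law of the experiment and the density of $z$ when this row has mean $s$. Let $\pi$ be the stage-$R$ record, and let $u$ be the indicator of the entries of row $i$ outside $J_R$. Define

$$
\Lambda_s=\frac{\varphi_s(z+su)\,g_\pi(z+su)}{\varphi(z)\,g_\pi(z)}.
$$

Let $\mathcal N_i$ be the event that $i$ is the answer to no large run. On $\mathcal N_i$, replacing $(z,\xi_i)$ by $(z+su,\xi_i+\mu)$ cannot lower the score $z_i(w)+\xi_i$. True answers to large runs therefore remain true. The shift of $\xi_i$ changes its density by the factor $e^{-1/L}$.

By Lemma 2(i), the weights $g_\pi$, restricted to records with true large answers, exceed the actual record probabilities by at most $\zeta$ in total. Changing variables thus gives, for every event $\mathcal C$ determined by $(\pi,z_{J_0})$,

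$$
\mathbb E_0[\mathbf 1_{\mathcal C\cap\mathcal N_i}\Lambda_s]\le e^{1/L}\big(\mathbb P_s(\mathcal C)+\zeta\big)\le\mathbb P_s(\mathcal C)+\zeta',\tag{14}
$$

where $\zeta'=e^{1/L}(1+\zeta)-1\to0$.

Since $\mu\le\Delta_R$, Lemma 2(ii) applies to both signs of $s$. The linear terms cancel, including those from the normal densities, and

$$
\log\Lambda_\mu+\log\Lambda_{-\mu}\ge-W_i,\qquad W_i=\mu^2\big(|J_R\cap\text{row }i|+2Q_{R,i}\big).
$$

Use $0\le(1-\sqrt x)^2\le x-1-\log x$ for both signs, and apply (14) to the sure event. This gives

$$
\mathbb E_0\big[\mathbf 1_{\mathcal N_i}(1-\sqrt{\Lambda_{-\mu}})^2\big]\le\eta_i:=2\zeta'+2\mathbb P_0(\mathcal N_i^c)+\mathbb E_0W_i.
$$

Since $(1-x)_+\le2|1-\sqrt x|$, applying (14) to $\mathcal A$ yields

$$
\mathbb P_0(\mathcal A)-\mathbb P_{-\mu}(\mathcal A)\le\eta_i+2\sqrt{\eta_i}.
$$

There are at most $c/m_*$ large runs. By Lemma 3 and (8),

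$$
\frac1N\sum_{i=1}^N\eta_i\lesssim\zeta'+\frac c{m_*N}+L^{6R+3}\frac{\mu^2\theta c}N\lesssim\zeta'+L^{6R+5}\epsilon^{\delta/2}\to0.
$$

Averaging over $i$ and using concavity of the square root gives the bound required in Section 4. Together with Proposition 1 and the case $d\le2$, this proves the theorem. □

## 6 Examples

The table lists the minimax exponent $1/\gamma$ computed from (1). Bold entries exceed the exponents of both [13] and the multilevel method.

| | $d\le2$ | $d=3$ | $d=4$ | $d=10$ | Exponent of [13] |
|---|---|---|---|---|---|
| $p=1/2$ | 1/2 | 1/3 | **3/10** | **3/11** | 1/4 |
| $p=1$ | 1/2 | **3/7** | **2/5** | **5/14** | 1/3 |
| $p=2$ | 1/2 | **6/13** | **4/9** | **5/12** | 2/5 |
| Multilevel method | 1/2 | 1/3 | 1/4 | 1/10 | |

For example, take $p=1$ and $d=3$. Both earlier methods spend about $\epsilon^{-3}$ units to reach accuracy $\epsilon$. Our procedure reduces $\epsilon^{-2}$ scenarios to about $\epsilon^{-4/3}$ and spends about $\epsilon^{-7/3}$ units in total.

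For fixed $p$, the exponent $1/\gamma$ tends to $p/(2p+1)$ as $d\to\infty$. Theorem 2 thus shows that the exponent of [13] is the best one valid in all dimensions, among all procedures in our model. A related obstruction, for full-batch gradient methods in high dimension, appears in [3].

## 7 Conclusions

Under Assumptions 1–3, the minimax rate for estimating the optimal value on the unit cube is $c^{-1/\gamma(p,d)+o(1)}$. Selecting the scenarios improves on the rate of [13] when the algorithm is worth using, and multilevel approximation does so when it is not. No adaptive combination of evaluations and runs has a better worst-case exponent.

The lower bound uses nonconvex instances that depend on the budget, so it does not exclude faster rates for convex programs or for a fixed instance. The constants in the upper bound grow exponentially with $d$, and we have not determined the sharp logarithmic factors.

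## References

[1] R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. In *Proceedings of STOC*, 2021.

[2] N. Bansal and H. Jiang. Quasi-Monte Carlo beyond Hardy–Krause. arXiv:2408.06475, 2024.

[3] I. Amir, Y. Carmon, T. Koren, and R. Livni. Never go full batch (in stochastic convex optimization). In *Advances in Neural Information Processing Systems*, 2021.

[4] D. Bertsekas and R. Gallager. *Data Networks*. Prentice Hall, 2nd edition, 1992.

[5] R. Dwivedi and L. Mackey. Kernel thinning. arXiv:2105.05842, 2021.

[6] C. Harshaw, F. Sävje, D. A. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *J. American Statistical Association*, 119, 2024.

[7] S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. *J. Complexity*, 15:317–341, 1999.

[8] Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. arXiv:1906.04845, 2019.

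[9] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807. Springer, 2003.

[10] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optimization*, 19(4):1574–1609, 2009.

[11] D. Newton, R. Bollapragada, R. Pasupathy, and N. K. Yip. A retrospective approximation approach for smooth stochastic optimization. arXiv:2103.04392, 2021.

[12] R. Pasupathy and Y. Song. Adaptive sequential SAA for solving two-stage stochastic linear programs. arXiv:2012.03761, 2020.

[13] J. O. Royset and R. Szechtman. Optimal budget allocation for sample average approximation. *Operations Research*, 61(3):762–776, 2013. Theorem and assumption numbers refer to the version of June 1, 2011.

[14] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. arXiv:1311.3494, 2013.

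[15] Z. Zhou, H. Honnappa, and R. Pasupathy. Drift optimization of regulated stochastic models using sample average approximation. arXiv:2506.06723, 2025.
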